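# Independent products of distortion models and the limits of 2-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong product of two distortion models need not be 2-monotone. We ask when, on finite spaces, some other joint model factorises on rectangles and is 2-monotone. We first construct a class of 2-monotone lower probabilities that is closed under such products and contains all belief functions, probability intervals and convex distortions of a probability measure. We then prove that a 2-monotone lower probability has such a product with every other one if and only if it is a belief function. This holds even if only the lower, or only the upper, probabilities must factorise. The result has an exact quantitative form. Against the worst 2-monotone partner, a 2-monotone outer approximation of the strong product cannot retain a larger fraction of the lower probabilities of rectangles than is retained by first replacing the given marginal with a belief function.

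**Keywords:** distortion models, 2-monotonicity, belief functions, independence, polymatroids

## 1. Introduction

A family of uncertainty models is most useful when the usual operations do not lead out of it. Destercke, Montes and Miranda [7] tested six families of distortion models against this requirement. All six fail under the strong product. Their Example 13 shows that more than the parametric form can be lost, since the product need not even be 2-monotone. As 2-monotonicity is what allows lower expectations to be computed by sorting, one would like a product that retains it.

Most notions of independence for imprecise probabilities agree on rectangles, where they prescribe

$$\underline R(A\times B)=\underline P(A)\,\underline Q(B),\qquad \overline R(A\times B)=\overline P(A)\,\overline Q(B).\tag{1}$$

The question is therefore whether these values extend to a 2-monotone lower probability. For belief functions they do, by multiplying the Möbius inverses [9, 21]; see [5, 8] for products of more general capacities. Destercke [6] showed that the main notions of independence lose 2-monotonicity, and proposed multiplying signed Möbius inverses instead. That does not preserve it in general either (Example 1).

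The closest results come from matroid theory, where a monotone submodular function satisfying the second identity in (1) is called a tensor product.

- Matroids represented over a common field have a tensor product, but Las Vergnas [12] found two matroids that do not.
- Bérczi et al. [1, Cor. 3.19] proved that a coverage function, that is, an unnormalised plausibility function, has one with every polymatroid function.
- Padró [15] and Bérczi et al. [2] showed that tensor products with the three-point line yield common information. In [2] this leads to a characterisation of the connected matroids representable over skew fields.

We build on these ideas, always on finite spaces. To our knowledge, the converse of [1, Cor. 3.19], its counterpart for lower probabilities and its quantitative form are new. After the preliminaries in Section 2, the paper proceeds as follows:

- Section 3 constructs a class of 2-monotone lower probabilities closed under products, mixture, marginalisation, convex distortion and conditioning on events of positive lower probability. It contains the restrictions to events of all the models in [7], except for those $L_1$ models that are not 2-monotone to begin with.
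- Sections 4 and 5 prove that belief functions are the only 2-monotone lower probabilities that have a 2-monotone product with every other one, under either identity in (1) (Theorem 9). This is reminiscent of the characterisation of simplices through tensor products [13].
- Section 6 determines exactly the worst-case loss of lower probability on rectangles when a strong product is outer approximated by a 2-monotone model (Theorem 13). No fixed fraction can be guaranteed, even when one marginal is a pari mutuel model.

Section 7 summarises the consequences for distortion models.

## 2. Preliminary concepts

### 2.1. Imprecise probabilities

A *lower probability* $\underline P$ on a finite set $\mathcal X$ is a monotone set function with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its conjugate is $\overline P(A)=1-\underline P(A^c)$, and $\mathcal M(\underline P)$ is the set of probability measures dominating it. It is *coherent* if it is the lower envelope of $\mathcal M(\underline P)$, and *2-monotone* if it is supermodular.

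A 2-monotone $\underline P$ is coherent, and its lower and upper previsions are Choquet integrals. The extreme points of $\mathcal M(\underline P)$ are given by

$$P(\{x_i\})=\overline P(\{x_1,\dots,x_i\})-\overline P(\{x_1,\dots,x_{i-1}\}),\tag{2}$$

as $x_1,\dots,x_n$ ranges over the orderings of $\mathcal X$ [16, 20].

A *belief function* is a lower probability $\mathrm{Bel}(A)=\sum_{\emptyset\ne F\subseteq A}m(F)$ with $m\ge0$. The elements of $\mathcal M(\mathrm{Bel})$ are the mixtures $\sum_F m(F)Q_F$ of probability measures with $Q_F(F)=1$.

The *strong product* $\underline P\boxtimes\underline Q$ of coherent marginals is the lower envelope of the measures $P\times Q$ with $P\in\mathcal M(\underline P)$ and $Q\in\mathcal M(\underline Q)$. It satisfies (1).

### 2.2. Distortion models

A *convex distortion* of $\underline P$ is $\varphi\circ\underline P$, where $\varphi:[0,1]\to[0,1]$ is convex and non-decreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. On events, four of the models in [7] are convex distortions of a probability measure $P_0$:

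| Model | $\varphi(t)$ for $t<1$ |
|---|---|
| Pari mutuel (PMM) | $\max\{(1+\delta)t-\delta,0\}$ |
| Linear vacuous (LV) | $(1-\delta)t$ |
| Constant odds ratio (COR) | $(1-\delta)t/(1-\delta t)$ |
| Total variation (TV) | $\max\{t-\delta,0\}$ |

The Kolmogorov (K) model is a p-box, hence a belief function [18]. We call a model *positive* if all non-empty events have positive lower probability, as is assumed throughout [7]. For a positive $L_1$ model, $\overline P(A)-P_0(A)$ depends only on $|A|$ [7, Eq. (31)]. We identify every model with its restriction to events.

### 2.3. Rank functions

It is convenient to drop normalisation. A *rank function* on $\mathcal X$ is a monotone submodular set function $f$ with $f(\emptyset)=0$. We write

$$f(A\mid D)=f(A\cup D)-f(D),\qquad f^*(A)=f(\mathcal X)-f(A^c).$$

The first quantity is non-increasing in $D$. The involution $f\mapsto f^*$ exchanges rank functions with monotone supermodular functions vanishing at $\emptyset$. Thus $\underline P$ is 2-monotone exactly when $\overline P$ is a rank function.

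A *coverage function* has the form $q(B)=\sum_{F\cap B\neq\emptyset}m(F)$ with $m\ge0$. The normalised ones are the conjugates of belief functions.

We say that $D$ *spans* $A$ if $f(A\mid D)=0$. Disjoint sets are *skew* if the rank of their union is the sum of their ranks. We use three standard consequences of submodularity.

- **(F1)** Spanning is transitive, and the sets spanned by $D$ are closed under unions. If $D$ spans $A$, then $f(A\cup S)\le f(D\cup S)$ for all $S$.
- **(F2)** Subsets of skew sets are skew [2, Lemma 2.1].
- **(F3)** If $S$ and $T$ both span $Z$, then $f(Z)\le f(S)+f(T)-f(S\cup T)$.

A set $W$ that is spanned by both $S$ and $T$ and attains equality in (F3) is a *common information* of $S$ and $T$. It spans every set $Z$ spanned by both, as one sees by applying (F3) to $W\cup Z$.

A *matroid* [14] is an integer-valued rank function with $f(\{x\})\le1$ for all $x$. A *loop* is an element of rank zero. A set $I$ is *free* if $f(I)=|I|$, and a *circuit* is a minimal non-free set. A *basis* of $A$ is a maximal free subset of $A$; it spans $A$ and extends to a basis of $\mathcal X$. A matroid is *connected* if any two elements are linked by a chain of intersecting circuits.

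### 2.4. Products

**Definition 1.** Let $f,q$ be rank functions on $\mathcal X,\mathcal Y$. A rank function $R$ on $\mathcal X\times\mathcal Y$ is

- an *upper product* of $f$ and $q$ if $R(A\times B)=f(A)q(B)$ for all $A,B$;
- a *lower product* if $R^*(A\times B)=f^*(A)q^*(B)$ for all $A,B$;
- a *product* if it is both.

We use the same terms for 2-monotone lower probabilities, through their conjugates. A product is then a 2-monotone $\underline R$ satisfying (1).

Products of bounded rank functions are bounded, so the existence of each kind passes to limits. The following construction is known [1, 9].

**Proposition 1.** *A coverage function $q$ has a product $R$ with every rank function $f$. If both are normalised, one can take $R^*\le f^*\boxtimes q^*$.*

*Proof.* Let $C_F=\{x:(x,y)\in C\text{ for some }y\in F\}$ and $R(C)=\sum_{F\neq\emptyset}m(F)f(C_F)$. This is a rank function.

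For $C=A\times B$, the set $C_F$ is $A$ if $F$ meets $B$, and is empty otherwise. For $C=(A\times B)^c$, it is $A^c$ if $F\subseteq B$, and $\mathcal X$ otherwise. This gives both factorisations.

Finally, $(P\times Q_F)(C)\le P(C_F)\le f(C_F)$ whenever $P\le f$ and $Q_F(F)=1$. ∎

### 2.5. Aim of the paper

We address three problems.

**Closure:** Is there a class of 2-monotone lower probabilities that contains the distortion models and is closed under products?

**Universal factors:** Which lower probabilities have a product with every 2-monotone one?

**Approximation:** When no product exists, how much must a 2-monotone joint model give up?

## 3. Products of distortion models

A belief function arises from a random set: $\overline P(A)$ is the probability of the union of the events "$x$ belongs to the set", for $x\in A$. We obtain a larger class by replacing these events with projections that need not commute.

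A *tracial algebra* $(\mathfrak M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. The basic example is a matrix algebra with its normalised trace. There, projections correspond to subspaces, $\vee$ is the sum, $\wedge$ is the intersection, and $\tau$ is the relative dimension. We need three facts.

- Projections satisfy $\tau(p\vee r)+\tau(p\wedge r)=\tau(p)+\tau(r)$ [17].
- Tracial algebras are closed under weighted direct sums and under finite or countable tensor products [17].
- For every $\alpha\in(0,1)$, $\mathfrak M$ is contained in a tracial algebra $\mathfrak N$ with a projection $r$ of trace $\alpha$ such that $\tau(r\wedge p)=\max\{\alpha+\tau(p)-1,0\}$ for all projections $p\in\mathfrak M$. One takes $r$ freely independent of $\mathfrak M$ [19].

Since $(p\otimes s)\vee(r\otimes s)=(p\vee r)\otimes s$ and $p\otimes s\le p\otimes1$, any projections satisfy

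$$(p\otimes1)\vee(r\otimes s)=p\otimes1+\big((p\vee r)-p\big)\otimes s.\tag{3}$$

**Definition 2.** A lower probability is *tracial* if there are projections $(p_x)_{x\in\mathcal X}$ in a tracial algebra such that $\overline P(A)=\tau(p_A)$ for all $A$, where $p_A=\bigvee_{x\in A}p_x$.

### 3.1. Operations on a single space

**Proposition 2.** *Tracial lower probabilities are 2-monotone and include the belief functions. They are closed under convex mixture, marginalisation, convex distortion, and conditioning by the generalised Bayes rule on an event of positive lower probability.*

*Proof.* Submodularity of $\overline P$ follows from the first fact above and $p_{A\cap B}\le p_A\wedge p_B$. For a belief function, take the functions on its focal sets, with $\tau$ the expectation under $m$, and let $p_x(F)=I_F(x)$. Mixtures correspond to direct sums. A marginal is represented by the projections $p_{\{x\}\times\mathcal Y}$.

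The conjugate of $\varphi\circ\underline P$ is $\psi\circ\overline P$, where $\psi(t)=1-\varphi(1-t)$ is concave. Interpolating linearly between the values of $\overline P$, we may assume that $\psi$ is a finite convex combination of functions $\min\{t/\alpha,1\}$ with $\alpha\in(0,1]$. It suffices to treat one of these, with $\alpha<1$. Take $r\in\mathfrak N$ as above. In the algebra $r\mathfrak Nr$ with trace $\tau/\alpha$, put $p'_x=r-\big(r\wedge(1-p_x)\big)$. Then $p'_A=r-\big(r\wedge(1-p_A)\big)$, whose trace is $\min\{\overline P(A)/\alpha,1\}$.

Finally, let $\underline P(B)>0$. By 2-monotonicity [20], the generalised Bayes rule gives

$$\overline P(A\mid B)=\frac{\overline P(A)}{\overline P(A)+\underline P(B\setminus A)}\qquad(A\subseteq B),$$

where, in this formula only, the bar denotes Bayesian conditioning. In the countable tensor power of $\mathfrak M$, put

$$s_x=\bigvee_{k\ge0}\ p_{B^c}^{\otimes k}\otimes p_x\otimes1\otimes1\otimes\cdots\qquad(x\in B).$$

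Splitting off the first factor gives $s_A=(p_A\otimes1)\vee(p_{B^c}\otimes s_A)$. By (3),

$$\tau(s_A)=\overline P(A)+\big(1-\underline P(B\setminus A)-\overline P(A)\big)\tau(s_A),$$

so $\tau(s_A)$ is the required quotient. ∎

The last step extends the known stability of belief functions under conditioning [10].

**Corollary 3.** *The PMM, LV, COR, TV and K models and all coherent probability intervals are tracial. So is every positive $L_1$ model that is 2-monotone.*

*Proof.* The first five are covered by Section 2.2. For a coherent probability interval, extend the bounds $l,u$ additively to events. By [4],

$$\overline P(A)=\min\{u(A),1-l(A^c)\}=l(A)+\min\{(u-l)(A),\,1-l(\mathcal X)\}.$$

For the $L_1$ model on $n$ points, write $\overline P(A)=P_0(A)+a_{|A|}$ with $a_0=a_n=0$. By 2-monotonicity $(a_k)$ is concave, and

$$\overline P(A)=\sum_{x\in A}\underline P(\{x\})+\big(a_{|A|}+|A|\,a_{n-1}\big).$$

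The last term is concave in $|A|$ with final increment zero, so it is non-decreasing. In both cases $\underline P$ is thus a mixture of convex distortions of probability measures. ∎

### 3.2. Independent products

**Theorem 4.** *Let $\underline P_1,\dots,\underline P_k$ be tracial. There is a tracial, hence 2-monotone, lower probability $\underline R$ on the product space such that:*

*(a) $\underline R\le\underline P_1\boxtimes\dots\boxtimes\underline P_k$;*

*(b) $\underline R$ and the strong product give the same lower and upper prevision to every gamble $\psi(h_1(x_1),\dots,h_k(x_k))$ with $h_i$ real-valued and $\psi$ non-decreasing in each argument;*

*(c) both $\underline R$ and $\overline R$ factorise on all events $A_1\times\dots\times A_k$.*

*Proof.* As in the Kronecker product of represented matroids, assign the projection $p^1_{x_1}\otimes\dots\otimes p^k_{x_k}$ to $(x_1,\dots,x_k)$. These projections have join $1$, so they define a tracial $\underline R$.

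(a) The construction is associative, so by induction we may take $k=2$. We must show $(P_1\times P_2)(C)\le\overline R(C)$ for $P_i\in\mathcal M(\underline P_i)$. By linearity, assume that $P_1$ has the form (2). Put $A_j=\{x_1,\dots,x_j\}$, and let $C_j$ be the section of $C$ at $x_j$. Submodularity and (3) give

$$\overline R(C)\ge\sum_j\overline R\big(\{x_j\}\times C_j\mid A_{j-1}\times\mathcal X_2\big)=\sum_jP_1(\{x_j\})\,\overline P_2(C_j)\ge(P_1\times P_2)(C).$$

(b) Order each $\mathcal X_i$ by decreasing $h_i$, and let $P_i$ be given by (2). The projections of the initial segments form a chain. Their successive differences $d^i_x$ are mutually orthogonal and have traces $P_i(\{x\})$.

An upper level set $C$ of the gamble is a union of products of initial segments. Its projection is therefore $\sum_{x\in C}d^1_{x_1}\otimes\dots\otimes d^k_{x_k}$, and $\overline R(C)=(P_1\times\dots\times P_k)(C)$. Hence the upper Choquet integral is attained by a product measure. Together with (a), this proves equality of the upper previsions. The negative of the gamble has the same form, which settles the lower previsions.

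(c) Apply (b) with $h_i=I_{A_i}$ and $\psi=\min$. ∎

**Example 1.** For a PMM with rational data, the construction needs only linear algebra. Write $P_0(\{x\})=n_x/N$ and $1+\delta=N/r$ with integers $n_x,N,r$. Distribute $N$ distinct real numbers among the outcomes, giving $n_x$ to $x$. Let $p_x$ project onto the span of the vectors $(1,t,\dots,t^{r-1})$, for the numbers $t$ given to $x$. Then $\tau(p_A)=\min\{(1+\delta)P_0(A),1\}$, and each upper probability in a product of such models is a normalised matrix rank.

Take two copies of the PMM with uniform $P_0$ on three points and $\delta=1/2$. Each is represented by three lines in a plane. The diagonal has upper probability $3/4$ in our product, against $1/2$ in the strong product.

The Möbius inverse of this PMM is $1/2$ on pairs and $-1/2$ on the whole space. Multiplying the Möbius inverses gives upper probability $1$ to the diagonal and $1/4$ to each of its three points. That product is not even coherent. ♦

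## 4. Upper products with arbitrary marginals

Let $\mathcal U$ be the class of rank functions that have an upper product with every matroid. We show that $\mathcal U$ is closed under adjoining common information. This places each member in a modular lattice, which we then prove to be distributive.

Loops have no effect on the existence of upper products, so matroids in this section have none. Two observations about an upper product $R$ of $f$ and $q$ follow directly from the definition.

- If $A$ spans $A'$, then $A\times B$ spans $A'\times B$.
- If $A_1,\dots,A_k$ are skew, so are $A_1\times\mathcal Y,\dots,A_k\times\mathcal Y$.

**Lemma 5.** *Let $q\in\mathcal U$ and $D,B_1,\dots,B_k\subseteq\mathcal Y$. The rank function $q'(J)=q\big(\bigcup_{j\in J}B_j\mid D\big)$ on $\{1,\dots,k\}$ belongs to $\mathcal U$.*

*Proof.* Let $R$ be an upper product of a matroid $f$ and $q$. Given $A$, take a basis $I$ of $A$ and a basis $K\supseteq I$ of $\mathcal X$. The set $(A\times B)\cup(\mathcal X\times D)$ contains, and is spanned by, the union of the skew sets $I\times(B\cup D)$ and $(K\setminus I)\times D$. Therefore

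$$R(A\times B\mid\mathcal X\times D)=f(A)\,q(B\mid D).$$

It follows that $C\mapsto R\big(\bigcup_{(x,j)\in C}\{x\}\times B_j\mid\mathcal X\times D\big)$ is an upper product of $f$ and $q'$. ∎

Given a matroid $f$, let $f^+$ be the matroid obtained by attaching a three-point line $\{x,x',x''\}$ at each $x\in\mathcal X$, by parallel connection [14]. Explicitly,

$$f^+(S)=f\big((S\cap\mathcal X)\cup\{x:x',x''\in S\}\big)+\big|\{x:x'\in S\text{ or }x''\in S\}\big|.$$

Any two of $x,x',x''$ are skew and span the third. The set $H_x$ of all elements other than $x',x''$ is skew to $\{x''\}$.

The use of a three-point line to extract common information comes from [2, 15]. We need the extraction to preserve a product with an arbitrary connected matroid.

**Lemma 6.** *Let $f$ be a connected matroid, let $q$ have an upper product with $f^+$, and let $B,B'\subseteq\mathcal Y$. Then $q$ extends to a rank function $\tilde q$ on $\mathcal Y\cup\{w\}$ that has an upper product with $f$, and for which $\{w\}$ is a common information of $B$ and $B'$. If $q\in\mathcal U$, one can choose $\tilde q\in\mathcal U$.*

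*Proof.* Let $R$ be an upper product of $f^+$ and $q$. Put $c=q(B\cup B')$, $d=q(B)+q(B')-c$, and

$$Z_x=(\{x'\}\times B)\cup(\{x''\}\times B').$$

By skewness, $R(Z_x)=c+d$. We claim that

$$R(Z_x\mid H_x\times\mathcal Y)=R(Z_x\mid\{x\}\times B)=R(Z_x\mid\{x\}\times B')=c.\tag{4}$$

The set $Z_x\cup(H_x\times\mathcal Y)$ spans $\{x''\}\times(B\cup B')$, which has rank $c$ and is skew to $H_x\times\mathcal Y$. So the first term is at least $c$. The set $(\{x\}\times B)\cup(\{x''\}\times(B\cup B'))$ spans $Z_x$, so the second term is at most $c$. By symmetry, so is the third. The first term is at most each of the others, which proves (4).

For $C\subseteq\mathcal X\times\mathcal Y$ and $A\subseteq\mathcal X$, define

$$\tilde R\big(C\cup(A\times\{w\})\big)=R\Big(C\cup\bigcup_{x\in A}Z_x\Big)-c\,|A|.$$

This function is submodular, and it is monotone by the first term in (4). It agrees with $R$ on $\mathcal X\times\mathcal Y$. Each $(x,w)$ has rank $d$ and is spanned both by $\{x\}\times B$ and by $\{x\}\times B'$. Hence $q_x(S)=\tilde R(\{x\}\times S)$ extends $q$, with $\{w\}$ a common information of $B$ and $B'$.

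Let $I$ be a basis of $A$. The rows $\{x\}\times(\mathcal Y\cup\{w\})$, for $x\in I$, are skew, because adding $w$ changes neither their ranks nor that of their union. Thus $I\times\{w\}$ has rank $|I|d$, and is a common information of $I\times B$ and $I\times B'$. Both of these sets span $A\times\{w\}$, so $I\times\{w\}$ spans it too. Consequently $I\times S$ spans $A\times S$ for every $S\subseteq\mathcal Y\cup\{w\}$, and

$$\tilde R(A\times S)=\sum_{x\in I}q_x(S).$$

If $A$ is a circuit containing $x$ and $z$, comparing the bases $A\setminus\{x\}$ and $A\setminus\{z\}$ gives $q_x=q_z$. By connectedness all the $q_x$ equal one function $\tilde q$, and $\tilde R$ is an upper product of $f$ and $\tilde q$.

Now let $q\in\mathcal U$, and list all matroids as $f_1,f_2,\dots$. The first $k$ are restrictions of a single connected matroid: take their direct sum and add an element in general position, which forms a circuit with every basis. We thus obtain an extension $\tilde q_k$ having upper products with $f_1,\dots,f_k$. These extensions are bounded by $q(\mathcal Y)$, and any limit point has the required properties. ∎

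The next example is the obstruction of Las Vergnas [12], in the real-valued form of [1].

**Example 2.** Let $u(A)=\min\{|A|,2\}$ on three points. Then $u=f^+$ for the one-element matroid $f$.

The Vámos matroid $v$ is the union of four pairs $a,b,c,d$, each of rank $2$. The union of two pairs has rank $3$, except that $v(c\cup d)=4$. The union of three pairs has rank $4$.

If $u$ and $v$ had an upper product, Lemma 6 would extend $v$ by a common information $w$ of $a$ and $b$, of rank $1$. Both $a\cup c$ and $b\cup c$ span $c\cup\{w\}$, so by (F3) this set has rank at most $3+3-4=2$. Hence $c$ spans $w$, and likewise $d$ spans $w$. Then (F3) bounds the rank of $w$ by $2+2-4=0$, a contradiction. Thus $u\notin\mathcal U$.

Both models are close to those of [7]. The function $u/2$ is the upper probability of the PMM in Example 1. On the four pairs, $v/4$ is the uniform TV model with $\delta=1/4$, with a single upper probability raised from $3/4$ to $1$. ♦

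**Theorem 7.** *A rank function has an upper product with every matroid if and only if it is a coverage function.*

*Proof.* Sufficiency is Proposition 1. Let $q\in\mathcal U$. Repeated use of Lemma 6 extends $q$ along finite sets $\mathcal Y=\mathcal Y_0\subseteq\mathcal Y_1\subseteq\cdots$. We can do this so that every stage is in $\mathcal U$, and any two subsets of $\mathcal Y_k$ have a common information in $\mathcal Y_{k+1}$.

Order the finite subsets of $\bigcup_k\mathcal Y_k$ by spanning, and identify sets that span each other. The result is a lattice $L$, whose join is the union and whose meet is the common information. On $L$, the function $q$ is strictly increasing and satisfies

$$q(a)+q(b)=q(a\vee b)+q(a\wedge b).\tag{5}$$

A lattice carrying such a function is modular. A modular lattice that is not distributive contains three distinct elements $a_1,a_2,a_3$ with a common pairwise meet $o$ and a common pairwise join $i$ [3].

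In that case, (5) gives $q(a_j)-q(o)=t$ for each $j$ and $q(i)-q(o)=2t$, for some $t>0$. By Lemma 5 we would have $tu\in\mathcal U$, hence $u\in\mathcal U$, contradicting Example 2. So $L$ is distributive.

The sublattice generated by $\emptyset$ and the singletons of $\mathcal Y$ is therefore finite and distributive. In it, let $J(a)$ be the set of non-zero join-irreducible elements below $a$. By Birkhoff's representation theorem [3], $J(a\vee b)=J(a)\cup J(b)$. Moreover, when $a$ covers $b$, the set $J(a)\setminus J(b)$ has a single element $j$, with $b\vee j=a$ and $b\wedge j=j^-$, the unique lower cover of $j$.

Applying (5) along a maximal chain gives $q(a)=\sum_{j\in J(a)}\mu_j$, where $\mu_j=q(j)-q(j^-)>0$. Put $F_j=\{y\in\mathcal Y:j\in J(\{y\})\}$. Then

$$q(B)=\sum_{j:\,F_j\cap B\ne\emptyset}\mu_j\qquad(B\subseteq\mathcal Y),$$

so $q$ is a coverage function. ∎

## 5. Lower products with arbitrary marginals

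Products of capacities are often required to satisfy only the first identity in (1), as in [8, 9]. We now show that this does not enlarge the class of universal factors.

If $R$ is a lower product of $f$ and $q$, taking complements gives

$$R\big((A\times\mathcal Y)\cup(\mathcal X\times B)\big)=f(A)q(\mathcal Y)+f(\mathcal X)q(B)-f(A)q(B).$$

Setting $B=\emptyset$ or $A=\emptyset$, and then using submodularity, we obtain

$$R(A\times\mathcal Y)=f(A)q(\mathcal Y),\quad R(\mathcal X\times B)=f(\mathcal X)q(B),\quad R(A\times B)\le f(A)q(B).\tag{6}$$

The last inequality can be strict. We make its defect small by spreading it over many copies of each element.

**Lemma 8.** *A rank function that has a lower product with every matroid belongs to $\mathcal U$.*

*Proof.* Let $q$ be such a function, $f$ a matroid on $\mathcal X$, and $N\ge2$. On $E=\mathcal X\times\{1,\dots,N\}$ consider the matroid that replaces each element by $N$ elements in series [14]:

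$$f_N(S)=|S|-|S^\circ|+f(S^\circ),\qquad S^\circ=\{x:(x,i)\in S\text{ for all }i\}.$$

Let $R$ be a lower product of $f_N$ and $q$. By (6), the defects $q(B)-R(\{e\}\times B)$ are non-negative. By subadditivity, their sum over all $e\in E$ and $B\subseteq\mathcal Y$ is at most

$$\big(|E|-f_N(E)\big)\sum_Bq(B)\le|\mathcal X|\sum_Bq(B)=:c.$$

Choose a layer $\mathcal X\times\{i\}$ whose total defect is at most $c/N$. Identify it with $\mathcal X$, let $D$ be its complement in $E$, and put

$$R_N(C)=R(C\mid D\times\mathcal Y)\qquad(C\subseteq\mathcal X\times\mathcal Y).$$

We have $R_N^*(C)=R^*(C)$, and $f_N^*(A)=f^*(A)$ for $A\subseteq\mathcal X$. So $R_N$ is a lower product of $f$ and $q$, and (6) gives $R_N(A\times B)\le f(A)q(B)$.

Conversely, let $I$ be a basis of $A$ for $f$. Then $I\cup D$ is free for $f_N$, so by (6) the rows $\{e\}\times\mathcal Y$, for $e\in I\cup D$, are skew. By (F2),

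$$R_N(A\times B)\ge R_N(I\times B)=\sum_{e\in I}R(\{e\}\times B)\ge f(A)q(B)-\frac cN.$$

Any limit point of $(R_N)$ is an upper product of $f$ and $q$. ∎

**Theorem 9.** *For a 2-monotone lower probability $\underline Q$ on a finite set, the following are equivalent:*

*(a) $\underline Q$ is a belief function;*

*(b) $\underline Q$ has a product with every 2-monotone lower probability on a finite set;*

*(c) $\underline Q$ has a lower product with every such lower probability;*

*(d) $\underline Q$ has an upper product with every such lower probability.*

*Proof.* Proposition 1 gives (a)⇒(b), and (b) implies (c) and (d). Every non-zero matroid is a multiple of the conjugate of a 2-monotone lower probability. Hence (d) implies $\overline Q\in\mathcal U$, and so does (c), by Lemma 8. Theorem 7 then gives (a). ∎

## 6. Approximate products

Theorem 9 leaves open the possibility that factorisation can always be achieved approximately. We show that an approximate factorisation available for all partners can be made exact, with a factor inside the same tolerance.

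**Definition 3.** Let $\mathcal S$ be a compact set of real-valued set functions on $\mathcal Y$, and let $g$ be a matroid on $E$. An *$\mathcal S$-joint* for $g$ is a monotone supermodular set function $\rho$ on $E\times\mathcal Y$ such that:

- $\rho(A\times B)=0$ for all $B$ whenever $g^*(A)=0$;
- the function $B\mapsto\rho(A\times B)/g^*(A)$ belongs to $\mathcal S$ whenever $g^*(A)>0$.

We call $\mathcal S$ *admissible* if every matroid has an $\mathcal S$-joint.

The $\mathcal S$-joints for a given matroid form a compact set.

### 6.1. Two lemmas

Let $K$ be a basis of $E$ and $e\in K$. The set $C(K,e)$ of elements not spanned by $K\setminus\{e\}$ is called a *cocircuit*. It meets $K$ only in $e$, and $g^*(C(K,e))=1$.

**Lemma 10.** *Let $\rho$ be an $\mathcal S$-joint for $g$, and let $A\subseteq E$ and $B\subseteq\mathcal Y$.*

*(a) If $A_1,\dots,A_k\subseteq A$ have pairwise disjoint intersections with some set spanning $E$, then $\rho(A\times B)\ge\sum_j\rho(A_j\times B)$.*

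*(b) If $I$ is a basis of $E\setminus A$ and $K\supseteq I$ is a basis of $E$, then $|K\setminus I|=g^*(A)$ and*

$$\sum_{e\in K\setminus I}\rho\big(C(K,e)\times B\big)\ \le\ \rho(A\times B)\ \le\ \rho(E\times B)-\sum_{e\in I}\rho\big(C(K,e)\times B\big).$$

*Proof.* In (a), the set $(A_1\cup\dots\cup A_{j-1})\cap A_j$ misses a spanning set, so $g^*$ vanishes on it. Hence $\rho$ vanishes on its product with $B$, and the claim follows from supermodularity by induction.

For (b), the cocircuits $C(K,e)$ with $e\notin I$ are contained in $A$. Apply (a) to these sets, and then to $A$ together with the remaining cocircuits, as subsets of $E$. In both cases the spanning set is $K$. ∎

The next lemma refines a matroid $g$ so that each of its cocircuits splits into copies of a prescribed matroid $f$.

**Lemma 11.** *Let $g$ be a matroid on $E$, and $f$ a matroid on $\mathcal X$ with $f(\mathcal X)=m\ge1$. Put $N=m^{|E|}$. There are a matroid $g'$ on a set $E'$ and a map $\pi:E'\to E$ with the following properties.*

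*(a) $(g')^*(\pi^{-1}A)=Ng^*(A)$ for all $A\subseteq E$.*

*(b) For each cocircuit $C$ of $g$, there are $N/m$ sets $A_\ell\subseteq\pi^{-1}C$ whose intersections with some set spanning $E'$ are pairwise disjoint. Each carries a map $\sigma_\ell:A_\ell\to\mathcal X$ such that $(g')^*(\sigma_\ell^{-1}A)=f^*(A)$ for all $A\subseteq\mathcal X$.*

*Proof.* Fix a basis $K$ of $f$, and let $T=K^E$ be the set of words indexed by $E$ with letters in $K$. A *line in direction $e$* is a set of $m$ words that agree outside coordinate $e$. On $E_0=E\times T$, let $G$ be the direct sum of $N$ copies of $g$, one on each $E\times\{\omega\}$.

For every $e\in E$ and every line $\ell$ in direction $e$, enlarge $\{e\}\times\ell$ with new elements to a copy $X_{e,\ell}$ of $\mathcal X$. In this copy, $(e,\omega)$ plays the role of $\omega_e\in K$. Let $E'$ be the disjoint union of the copies, and let $\pi$ map $X_{e,\ell}$ to $e$. Following the usual formula for amalgams [1, 14], put

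$$b(S)=G(S\cap E_0)+\sum_{e,\ell}\Big(f(S\cap X_{e,\ell})-\big|S\cap(\{e\}\times\ell)\big|\Big),\qquad g'(S)=\min_{S'\supseteq S}b(S').$$

The function $b$ is submodular and integer-valued. Each term of the sum is non-negative, because $K$ is free, and vanishes when $S\subseteq E_0$. Also $b(S)\le f(S)$ when $S$ lies in one copy. It follows that $g'$ is a matroid that agrees with $G$ on $E_0$.

If $S'$ contains $\{e\}\times\ell$, adding the rest of $X_{e,\ell}$ leaves $b(S')$ unchanged. So $\{e\}\times\ell$ spans $X_{e,\ell}$ for $g'$. Hence $g'(\pi^{-1}A)=G(A\times T)=Ng(A)$, which proves (a).

For (b), let $H=E\setminus C$ and fix $e_0\in C$. Then $g(H)=g(E)-1$, and $H\cup\{e_0\}$ spans $E$. For each of the $N/m$ lines $\ell$ in direction $e_0$, put

$$D_\ell=(H\times T)\cup\big(E\times(T\setminus\ell)\big),$$

and let $A_\ell$ be the set of elements not spanned by $D_\ell$. Then $A_\ell\subseteq\pi^{-1}C$ and $g'(E'\mid D_\ell)=m$. The intersections $A_\ell\cap E_0\subseteq E\times\ell$ are pairwise disjoint, and $E_0$ spans $E'$.

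We claim that

$$g'(S\mid D_\ell)=f(S)\qquad(S\subseteq X_{e_0,\ell}).\tag{7}$$

The inequality $\le$ follows from $g'(S)\le f(S)$. For the converse, take $S'\supseteq S\cup D_\ell$ and put $j=|S'\cap(\{e_0\}\times\ell)|$. Then $G(S'\cap E_0)\ge G(D_\ell)+j$, and the term of $b(S')$ indexed by $(e_0,\ell)$ is at least $f(S)-j$. Thus $b(S')\ge G(D_\ell)+f(S)$, proving (7).

Now let $z\in A_\ell$ belong to a different copy $X_{e,\ell'}$. The line $\ell'$ has at most one word in common with $\ell$. It has exactly one, say $\omega$, since otherwise $D_\ell$ would span $z$. So $D_\ell\cup\{(e,\omega)\}$ spans $z$, and hence so does $D_\ell\cup\{(e_0,\omega)\}$. Both $z$ and $(e_0,\omega)$ have rank one given $D_\ell$. Therefore each of them, together with $D_\ell$, spans the other.

Put $\sigma_\ell(z)=\omega_{e_0}$, and let $\sigma_\ell$ be the given identification on $A_\ell\cap X_{e_0,\ell}$. By (7), $g'(S\mid D_\ell)=f(\sigma_\ell(S))$ for all $S\subseteq A_\ell$, and the image of $\sigma_\ell$ omits only loops. Therefore

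$$(g')^*(\sigma_\ell^{-1}A)=m-f(\mathcal X\setminus A)=f^*(A).\qquad∎$$

### 6.2. From approximate to exact factorisation

**Theorem 12.** *A compact set $\mathcal S$ is admissible if and only if it contains $q^*$ for some coverage function $q$.*

The extremal argument below is modelled on James's proof that $\ell_1$ cannot be distorted [11].

*Proof.* Sufficiency follows from Proposition 1. Let $\mathcal S$ be admissible and fix $B\subseteq\mathcal Y$. We show that $\{c\in\mathcal S:c(B)=\gamma\}$ is admissible for some $\gamma$.

Put $\mathcal S_\theta=\{c\in\mathcal S:c(B)\ge\theta\}$, and let $\gamma$ be the supremum of the $\theta$ for which $\mathcal S_\theta$ is admissible. It is finite, because the empty set is not admissible. For any matroid, the sets of $\mathcal S_\theta$-joints with $\theta<\gamma$ are nested, compact and non-empty. So $\mathcal S_\gamma$ is admissible.

Fix a matroid $f$ of rank $m\ge1$, the case of rank zero being trivial, and let $\eta>0$. Some matroid $g$ has no $\mathcal S_{\gamma+\eta}$-joint. Take $g'$ from Lemma 11, and an $\mathcal S_\gamma$-joint $\rho'$ for $g'$. By Lemma 11(a),

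$$\rho(Z)=\frac1N\,\rho'\big((\pi\times\mathrm{id})^{-1}Z\big)$$

is an $\mathcal S_\gamma$-joint for $g$. It is not an $\mathcal S_{\gamma+\eta}$-joint, so some $A$ with $g^*(A)>0$ satisfies $\rho(A\times B)<(\gamma+\eta)g^*(A)$.

By the first inequality of Lemma 10(b), some cocircuit $C$ satisfies $\rho(C\times B)<\gamma+\eta$. Equivalently, $\rho'(\pi^{-1}C\times B)<(\gamma+\eta)N$. By Lemmas 10(a) and 11(b), some $\ell$ then satisfies $\rho'(A_\ell\times B)<(\gamma+\eta)m$. Consequently

$$\rho_\eta(Z)=\rho'\big((\sigma_\ell\times\mathrm{id})^{-1}Z\big)$$

is an $\mathcal S_\gamma$-joint for $f$ with $\rho_\eta(\mathcal X\times B)<(\gamma+\eta)m$.

Letting $\eta\to0$ along a subsequence, we obtain an $\mathcal S_\gamma$-joint $\rho_0$ for $f$ with $\rho_0(\mathcal X\times B)\le\gamma m$. The second inequality of Lemma 10(b) now gives, for every $A\subseteq\mathcal X$,

$$\gamma f^*(A)\le\rho_0(A\times B)\le\gamma m-\gamma\big(m-f^*(A)\big)=\gamma f^*(A).$$

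Since $f$ was arbitrary, $\{c\in\mathcal S:c(B)=\gamma\}$ is admissible.

Repeating this step for each $B\subseteq\mathcal Y$ leaves an admissible singleton $\{c\}\subseteq\mathcal S$. The one-element matroid of rank one shows that $c=q^*$ for a rank function $q$. If $\rho$ is a $\{c\}$-joint for a matroid, then $\rho^*$ is a lower product of that matroid and $q$. By Lemma 8 and Theorem 7, $q$ is a coverage function. ∎

### 6.3. Outer approximations of the strong product

One way to outer approximate $\underline P\boxtimes\underline Q$ is to replace $\underline Q$ with a belief function below it and apply Proposition 1. In the worst case over $\underline P$, this is optimal on rectangles.

**Theorem 13.** *Let $\underline Q$ be a coherent lower probability on a finite set $\mathcal Y$, and let $\lambda\in[0,1]$. The following are equivalent:*

*(a) for every 2-monotone $\underline P$ on a finite set there is a 2-monotone $\underline R\le\underline P\boxtimes\underline Q$ with*

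$$\underline R(A\times B)\ge\lambda\,\underline P(A)\,\underline Q(B)\quad\text{for all }A,B;$$

*(b) there is a belief function with $\lambda\underline Q\le\mathrm{Bel}\le\underline Q$.*

*Proof.* Under (b), Proposition 1 gives a product $\underline R\le\underline P\boxtimes\mathrm{Bel}\le\underline P\boxtimes\underline Q$ of $\underline P$ and $\mathrm{Bel}$, which satisfies (a).

Assume (a), and put $\mathcal S=\{c:\lambda\underline Q\le c\le\underline Q\}$. For a non-zero matroid $g$, apply (a) to $\underline P=g^*/g(E)$. Since the strong product satisfies (1), $g(E)\underline R$ is an $\mathcal S$-joint for $g$. So $\mathcal S$ is admissible.

By Theorem 12, $\mathcal S$ contains a function $c(B)=\sum_{\emptyset\neq F\subseteq B}m(F)$ with $m\ge0$. Adding the mass $1-c(\mathcal Y)$ to $\mathcal Y$ gives the belief function in (b). ∎

**Example 3.** Let $\underline Q$ be the PMM with uniform $P_0$ on $n\ge3$ points and $0<\delta<1/(n-1)$. This model is positive. Singletons have lower probability $s=(1-(n-1)\delta)/n$, and pairs have lower probability $2s+\delta$. Every belief function below $\underline Q$ satisfies

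$$\sum_{|B|=2}\mathrm{Bel}(B)=(n-1)\sum_ym(\{y\})+\sum_{|B|=2}m(B)\le(n-2)ns+1.$$

So Theorem 13(a) requires $\lambda\binom n2(2s+\delta)\le(n-2)ns+1$, that is,

$$\lambda\le\frac{2-2(n-2)\delta}{2-(n-2)\delta}.$$

For $n=3$ this bound is attained, with mass $s$ on singletons and $2\delta/3$ on pairs. In general it tends to $2/n$ as $\delta\to1/(n-1)$.

Hence, for every $\lambda>0$, there are a positive PMM and a 2-monotone partner with the following property. Every 2-monotone outer approximation of their strong product retains less than the fraction $\lambda$ of the lower probability of some rectangle. ♦

Theorem 12 also has a consequence that involves no independence assumption.

**Corollary 14.** *For every finite $\mathcal Y$ and $\varepsilon>0$ there is a 2-monotone $\underline P$ on a finite set $\mathcal X$ with the following property. For every 2-monotone $\underline R$ on $\mathcal X\times\mathcal Y$ with marginal $\underline P$, there is an event $A$ with $\underline P(A)>0$ such that $B\mapsto\underline R(A\times B)/\underline P(A)$ is within $\varepsilon$ of a belief function in the supremum norm.*

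*Proof.* Let $\mathcal S$ be the compact set of lower probabilities at distance at least $\varepsilon$ from all belief functions. By Theorem 12, some matroid $g$, necessarily non-zero, has no $\mathcal S$-joint. Take $\underline P=g^*/g(E)$. The conclusion says that $g(E)\underline R$ is not an $\mathcal S$-joint. ∎

## 7. Conclusions

Distortion models can be multiplied without giving up 2-monotonicity, provided that their parametric families are enlarged to the tracial class. No such product extends to all 2-monotone lower probabilities, and belief functions are exactly the models that can be combined with any 2-monotone partner. Table 1 records what this means for the positive models of [7] on $n$ points.

| Model (on events) | Product with every tracial model | Product with every 2-monotone model |
|---|---|---|
| PMM | YES | iff $n\le2$ |
| LV | YES | YES |
| COR | YES | YES |
| TV | YES | iff $n\le3$ |
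| K | YES | YES |
| $L_1$, when 2-monotone | YES | iff it is a belief function |

Table 1. Existence of 2-monotone products (Theorems 4 and 9).

The last column follows from the Möbius inverses. The LV and K models are belief functions. So is the COR model, which equals $\sum_{k\ge1}(1-\delta)\delta^{k-1}P_0(A)^k$. A positive PMM gives mass $-\delta$ to every three-element set, and so does a positive TV model when $n\ge4$. In the remaining cases all masses are non-negative.

Three limitations suggest further work.

- The product of Theorem 4 is built from a choice of projections. It agrees with the strong product on the gambles in part (b), but can be more conservative elsewhere, as in Example 1. We do not know which choices are the most informative.
- The partners that witness Theorems 9 and 13 are obtained by compactness. It would be useful to know how large their possibility spaces must be.
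- Theorem 13 concerns lower probabilities of rectangles. We do not know whether the corresponding exact bound holds for upper probabilities.
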